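# The limits of consistent density estimation under rearrangement-invariant losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geng and Wang proved that a linear wavelet estimator is mean $L_p$-consistent at every density in $L_p(\mathbb R)$, $1\le p<\infty$. We show that for $0<p<1$ no estimator is $L_p$-consistent at every density in $L_p(\mathbb R)$. More generally, we decide when a consistent estimator exists for a class of rearrangement-invariant losses that contains the Lorentz quasi-norms and the integral losses with a doubling integrand. Whenever some estimator is consistent at all densities of finite loss, the linear wavelet estimator is mean consistent at all of them, with a resolution level independent of the loss. The same criterion holds under known additive noise with nonvanishing Fourier transform, where a truncated Meyer estimator attains it. For weighted $L_p$ norms, $1<p<\infty$, and such noise having a density, we determine exactly when the two models differ.

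**Keywords:** density estimation; wavelet; consistency; lower bound; majorization; deconvolution

## 1 Introduction

If nothing is known about the smoothness of a density, every estimator may converge arbitrarily slowly [1]. One can still hope for consistency at every density for which the chosen loss is finite. This paper asks for which losses that is possible.

In 1989, Devroye [2] obtained $L_1$-consistency at all densities under additive noise. In 2005, Chacón and Rodríguez-Casal [3] obtained it for wavelet estimators without noise. Giné and Nickl [4] and Lounici and Nickl [5] studied the supremum norm. In 2015, Geng and Wang [6] showed that a single wavelet estimator, with $2^j\sim n^{1/2}$, satisfies $E\|\hat f_n-f\|_p\to0$ whenever $f\in L_p$ and $1\le p<\infty$. They also treated $p=\infty$ and additive noise under further assumptions.

Since one estimator serves so many losses, it is natural to ask where it stops, and whether another estimator could go further. For the rearrangement-invariant losses of Definition 2.1, we prove that none can, and we give an explicit criterion. It has the following consequences.

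* All densities in the Lorentz space $L_{p,q}$, $0<p,q<\infty$, can be estimated consistently in its quasi-norm if and only if $p>1$, or $p=1\le q$. So the restriction $p\ge1$ in [6] applies to every estimator, although convexity of the loss is not necessary.
* For the loss $\int\Phi(|\hat f_n-f|)$, with $\Phi$ continuous, nondecreasing, doubling and zero at the origin, the criterion is $\Phi(s)/s\le C(1+\Phi(t)/t)$ for $0<s\le t$. It can fail when $\Phi(t)$ exceeds $t^2$ by an arbitrarily slowly growing factor.

As far as we know, the impossibility for $p<1$ and the characterization are new. The closest general result is the abstract estimability criterion of Le Cam and Schwartz [7], which does not identify the admissible losses or an estimator common to them. Our lower bound uses a gliding hump argument, of the kind familiar from the theory of discernibility [8, 9]. We combine it with a smooth version of the classical fact that a function majorized by $v$ is a weak limit of rearrangements of $v$ (see Ryff [10]). The resulting condition is a variant of the one in the Calderón–Mityagin interpolation theorem [11].

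Section 2 introduces the losses and collects some lemmas. Section 3 proves the lower bound and the characterization for the classical model. Section 4 treats additive noise and weighted norms.

## 2 Loss functions and wavelet projections

Functions are real and measurable on $\mathbb R$, and are identified when equal a.e. We write $u^*$ for the nonincreasing rearrangement of $|u|$, and $u\prec v$ if $\int_0^tu^*\le\int_0^tv^*$ for all $t>0$. The notation $A\lesssim B$ means $A\le CB$ for a constant $C$.

**Definition 2.1** A *loss* is a functional $\rho$ with values in $[0,\infty]$ such that $\rho(0)=0$ and, for some $\kappa\ge1$:

(L1) $|u|\le|v|$ implies $\rho(u)\le\rho(v)$, and $0\le u_m\uparrow u$ implies $\rho(u_m)\uparrow\rho(u)$;

(L2) $\rho(u+v)\le\kappa(\rho(u)+\rho(v))$;

(L3) if $\rho(u)<\infty$, then $\rho(\varepsilon u)\to0$ as $\varepsilon\to0$.

It is *rearrangement-invariant* (r.i.) if, in addition, $\rho(\mathbf 1_{[0,1]})<\infty$ and $u^*\le v^*$ implies $\rho(u)\le\rho(v)$.

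Examples of r.i. losses are $\|u\|_p$ for $0<p\le\infty$, the Lorentz quasi-norms $\|u\|_{p,q}=\|t^{1/p}u^*(t)\|_{L_q(dt/t)}$, and $\int\Phi(|u|)$, where
$$\Phi:[0,\infty)\to[0,\infty)\text{ is continuous and nondecreasing},\quad\Phi(0)=0,\quad\Phi(2t)\lesssim\Phi(t).\tag{1}$$

Put $\rho_1(u)=\rho(u)+\|u\|_1$. Let $\mathcal D(\rho)$ be the set of densities $f$ with $\rho(f)<\infty$, and let
$$\mathcal D_0(\rho)=\Big\{f\in\mathcal D(\rho):\inf_{c\in C_c(\mathbb R)}\rho_1(f-c)=0\Big\}.$$
For the $L_\infty$ norm, $\mathcal D_0(\rho)$ consists of the uniformly continuous densities.

We observe $Y_i=X_i+\epsilon_i$, $1\le i\le n$. The $X_i$ are i.i.d. with density $f$. The $\epsilon_i$ are i.i.d. with known law $g$ and are independent of the $X_i$. The *classical model* is the case $\epsilon_i=0$.

**Definition 2.2** An *estimator* is a sequence of jointly measurable functions $\hat f_n(x;Y_1,\dots,Y_n)$. It is *consistent* on a class of densities if $\rho(\hat f_n-f)\to0$ in probability for each $f$ in the class. It is *mean consistent* if $E\rho(\hat f_n-f)\to0$ for each such $f$.

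By (L1), $\rho$ is lower semicontinuous for local convergence in measure, so $\rho(\hat f_n-f)$ is a random variable. For an r.i. loss, define
$$\Delta(\rho)=\lim_{\delta\downarrow0}\ \sup\{\rho(u):u\prec v,\ \rho_1(v)\le\delta\}\in[0,\infty].$$

**Condition M** $\Delta(\rho)=0$.

For a quasi-norm, $\Delta(\rho)$ is $0$ or $\infty$, and Condition M says that $\rho(u)\lesssim\rho(v)+\|v\|_1$ whenever $u\prec v$.

Let $\varphi$ be an orthonormal scaling function, $\varphi_{jk}=2^{j/2}\varphi(2^j\cdot-k)$ and $K_ju=\sum_k(\int u\varphi_{jk})\varphi_{jk}$. As in [6], we use the following condition.

**Condition S** $|\varphi(x)|\le\Omega(|x|)$ for a bounded, nonincreasing and integrable function $\Omega$ on $[0,\infty)$.

It gives $\|\varphi\|_1\le\Theta:=\|\sum_k|\varphi(\cdot-k)|\|_\infty<\infty$. Hence $K_j$ has norm at most $\Theta^2$ on both $L_1$ and $L_\infty$.

The next facts are standard. See [11] for (i) and (ii), [12, Theorem 2.C.4] for (iii), and [13, Chapter 8] for (iv).

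**Lemma 2.3**

(i) *If a linear operator $S$ has norm at most $C$ on both $L_1$ and $L_\infty$, then $Su\prec Cu$.*

(ii) *If $u\prec v$ and $\Psi:[0,\infty)\to[0,\infty)$ is convex with $\Psi(0)=0$, then $\int\Psi(|u|)\le\int\Psi(|v|)$.*

(iii) *Let $a,b\in[0,\infty)^N$ be nonincreasing, with $\sum_{i\le r}a_i\le\sum_{i\le r}b_i$ for all $r$. Then $a=Db$ for a nonnegative matrix $D$ whose row and column sums are at most one.*

(iv) *Under Condition S, $\|K_jc-c\|_1+\|K_jc-c\|_\infty\to0$ for every $c\in C_c(\mathbb R)$.*

**Lemma 2.4** *Let $\rho$ be an r.i. loss. Put $N(u)=\|u\|_1+\|u\|_\infty$ and $d=\log_2(2\kappa)$.*

(i) *Under Condition M, for every $\eta>0$ there is $C_\eta$ such that $\rho(u)\le\eta+C_\eta N(u)^d$ for all $u$.*

(ii) *If $f\in\mathcal D(\rho)$ and $\rho(f\mathbf 1_{E_k})\to0$ whenever $E_k$ decreases to a null set, then $f\in\mathcal D_0(\rho)$.*

*Proof* Iterating $\rho(2u)\le2\kappa\rho(u)$ gives
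$$\rho(\lambda u)\le2\kappa\lambda^d\rho(u),\qquad\lambda\ge1.\tag{2}$$

(i) We have $u\prec N(u)\mathbf 1_{[0,1]}$. By (L3) and Condition M, there is $\delta>0$ such that $N(u)\le\delta$ implies $\rho(u)\le\eta$. If $N(u)>\delta$, then (2) gives $\rho(u)\le2\kappa\eta(N(u)/\delta)^d$.

(ii) Choose $a>0$ with $|\{f\ge a\}|>0$. The hypothesis, applied to subsets of this set, gives $\rho(a\mathbf 1_{[0,t]})\to0$ as $t\to0$. By (2), the same holds for every $a>0$.

The hypothesis also shows that $f_M=f\mathbf 1_{\{f\le M,\,|x|\le M\}}$ satisfies $\rho_1(f-f_M)\to0$. By Lusin's theorem, there is $c\in C_c$ with $|c|\le M$ and $|\{c\ne f_M\}|\le t$. Then $\rho_1(f_M-c)\le\rho_1(2M\mathbf 1_{[0,t]})$, which tends to zero with $t$. □

For bounded compactly supported functions, write $v_m\rightharpoonup u$ if the $v_m$ are uniformly bounded, vanish outside one bounded set, and satisfy $\int v_m\psi\to\int u\psi$ for all $\psi\in L_1$. If $\chi\in C_c$ and $w$ is bounded and 1-periodic, the Riemann–Lebesgue lemma for periodic functions gives
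$$\chi(x)w(mx/h)\rightharpoonup\chi(x)\int_0^1w\qquad(h>0,\ m\to\infty).\tag{3}$$

**Lemma 2.5** *Let $\rho$ be an r.i. loss, $u\prec v\in L_1$ and $\rho(u)>\eta$. There are nonnegative $\bar u,v_1,v_2,\ldots\in C_c^\infty$, supported in $[0,|\{u\ne0\}|]$, such that*
$$\rho(\bar u)>\eta,\qquad v_m^*\le2v^*,\qquad v_m\rightharpoonup\bar u.$$

*Proof* Put
$$u^{(r)}=\sum_{i=1}^{4^r}u^*(i2^{-r})\mathbf 1_{((i-1)2^{-r},\,i2^{-r}]},$$
and define $v^{(r)}$ in the same way. These functions increase a.e. to $u^*$ and $v^*$. By (L1), we can fix $r$ with $\rho(u^{(r)})>\eta$.

For large $s\ge r$, the inequality $\int_0^tu^{(r)}\le2\int_0^tv^{(s)}$ holds at the finitely many points $t=i2^{-r}$, $0\le i\le4^r$. Its left side is linear between these points and constant after the last one. Its right side is concave and nondecreasing. So it holds for all $t$.

Let $h=2^{-s}$ and $J_i=((i-1)h,ih)$ for $1\le i\le4^s$. Denote by $a_i$ and $b_i$ the values of $u^{(r)}$ and $2v^{(s)}$ on $J_i$. Lemma 2.3(iii) gives $a_i=\sum_lD_{il}b_l$. Take disjoint subintervals of $[0,1)$ of lengths $D_{i1},D_{i2},\ldots$, and let $W_i$ be the 1-periodic function equal to $b_l$ on the $l$th subinterval and to zero elsewhere. Its mean is $a_i$.

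For $V_m(x)=\sum_i\mathbf 1_{J_i}(x)W_i(mx/h)$ and $\lambda>0$, we have
$$|\{V_m>\lambda\}|=h\sum_{l:\,b_l>\lambda}\sum_iD_{il}\le|\{2v^{(s)}>\lambda\}|.$$
Thus $V_m^*\le2v^*$.

Finally, approximate $\mathbf 1_{J_i}$ from below by nonnegative $\chi_i\in C_c^\infty(J_i)$, and $W_i$ from below by nonnegative smooth 1-periodic $w_i$. By (L1), they can be chosen so that $\bar u=\sum_i\chi_i\int_0^1w_i$ has $\rho(\bar u)>\eta$. Set $v_m(x)=\sum_i\chi_i(x)w_i(mx/h)$. Then $v_m\le V_m$, and (3) gives $v_m\rightharpoonup\bar u$. Only indices with $a_i>0$ contribute, which proves the assertion about supports. □

## 3 Mean consistency for rearrangement-invariant losses

We begin with the lower bound, which holds for every noise law. Its mechanism is that a perturbation of small loss can imitate one of large loss at any prescribed sample size. Given a density $f_0$ and a function $s\ge0$ with $\int s\le1$, write
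$$F[s]=\Big(1-\int s\Big)f_0+s.$$

**Lemma 3.1** *Let $\rho$ be a loss, and let $\mathcal C$ be a convex cone of nonnegative, bounded, compactly supported functions of finite loss. Let $f_0\in\mathcal C$ be a density. Suppose that $u_k,v_{k,m}\in\mathcal C$ satisfy*
$$\lim_{k\to\infty}\sup_m\rho_1(v_{k,m})=0,\qquad\liminf_{k\to\infty}\rho(u_k)\ge\eta\in(0,\infty].$$
*Suppose also that for each $k$, as $m\to\infty$, one of the following holds:*

(a) $v_{k,m}\rightharpoonup u_k$;

(b) *the noise has a density, and $\int v_{k,m}\psi\to\int u_k\psi$ for all bounded continuous $\psi$.*

*If $\hat f_n$ is consistent on the densities in $\mathcal C$, there are increasing sequences $k_i,n_i$ and integers $m_i$ with the following properties. The series $\sum_iv_{k_i,m_i}$ converges in $\rho_1$, the density $f=F[\sum_iv_{k_i,m_i}]$ belongs to $\mathcal D(\rho)$, and*
$$\liminf_{i\to\infty}\rho(\hat f_{n_i}-f)\ge\eta/\kappa\qquad P_f\text{-a.s.}$$

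*Proof* Fix $s\in\mathcal C$, $k$, $n$ and a Borel set $A\subset\mathbb R^n$. We first show that
$$P_{F[s+v_{k,m}]}(A)\to P_{F[s+u_k]}(A)\qquad(m\to\infty),\tag{4}$$
provided these densities are defined. In both cases $\int v_{k,m}\to\int u_k$.

In case (a), the $n$-fold product densities are uniformly bounded and have a common bounded support. Their integrals against products of $L_1$ functions converge. By density, so do their integrals against any locally integrable function. Taking $x\mapsto P(x+(\epsilon_1,\dots,\epsilon_n)\in A)$ gives (4).

In case (b), we have $F[s+v_{k,m}]*g\to F[s+u_k]*g$ in $L_1$. For $g\in C_c$ this follows from Scheffé's lemma, and for general $g$ by approximation in $L_1$. Again (4) follows.

Now put $s_0=0$ and $n_0=1$. At step $i$, set $\delta_i=(2\kappa)^{-i}/n_{i-1}$ and choose $k_i$, larger than its predecessors, with $\sup_m\rho_1(v_{k_i,m})\le\delta_i$. Then $\int u_{k_i}\le\delta_i$. Since $\sum_i\delta_i\le1$, the function $h_i=F[s_{i-1}+u_{k_i}]$ is a density in $\mathcal C$. By consistency, there is $n_i>n_{i-1}$ such that
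$$A_i=\{\rho(\hat f_{n_i}-h_i)\le2^{-i}\}\quad\text{satisfies}\quad P_{h_i}(A_i)>1-2^{-i}.$$
By (4), we can choose $m_i$ so that $s_i=s_{i-1}+v_{k_i,m_i}$ satisfies $P_{F[s_i]}(A_i)>1-2^{-i}$.

Let $r_i=\sum_{l\ge i}v_{k_l,m_l}$ and $f=F[r_1]$. By (L1) and (L2),
$$\rho(r_i)\le\sum_{l\ge i}\kappa^l\delta_l\le2^{1-i},\qquad\|r_{i+1}\|_1\le2^{-i}/n_i.$$
So the series converges in $\rho_1$, and $f\in\mathcal D(\rho)$. Moreover,
$$|P_f(A_i)-P_{F[s_i]}(A_i)|\le\frac{n_i}2\|f-F[s_i]\|_1\le2^{-i}.$$
By the Borel–Cantelli lemma, $P_f$-almost surely $A_i$ occurs for all large $i$.

With $c_i=\int u_{k_i}-\int r_i\to0$, we have the identity
$$u_{k_i}=(\hat f_{n_i}-f)+\big[(h_i-\hat f_{n_i})+r_i+c_if_0\big].$$
The loss of the bracket tends to zero almost surely. The conclusion follows from (L2). □

**Theorem 3.1** *Let $\rho$ be an r.i. loss, and let the noise law be arbitrary.*

(i) *Suppose that Condition M fails. For every estimator consistent on the densities in $C_c^\infty$, there are $f\in\mathcal D_0(\rho)$ and a deterministic sequence $n_i\to\infty$ such that*
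$$\liminf_{i\to\infty}\rho(\hat f_{n_i}-f)\ge\Delta(\rho)/\kappa\qquad P_f\text{-a.s.}$$
*In particular, no estimator is consistent on $\mathcal D_0(\rho)$.*

(ii) *If $\mathcal D(\rho)\ne\mathcal D_0(\rho)$, no estimator is consistent on $\mathcal D(\rho)$.*

*Proof* Fix a density $f_0\in C_c^\infty(0,1)$.

(i) Take $\eta_k<\Delta(\rho)$ with $\eta_k\to\Delta(\rho)$. For each $k$ there are $u\prec v$ with $\rho(u)>\eta_k$ and $\rho_1(v)\le1/k$. Lemma 2.5 gives nonnegative functions in $C_c^\infty$ with
$$v_{k,m}\rightharpoonup u_k,\qquad\rho(u_k)>\eta_k,\qquad\rho_1(v_{k,m})\le2\kappa/k.$$
Apply Lemma 3.1 to the cone of nonnegative $C_c^\infty$ functions. The resulting density lies in $\mathcal D_0(\rho)$ because its series converges in $\rho_1$.

(ii) We use the classical separability argument (compare [7]). Let $f\in\mathcal D(\rho)\setminus\mathcal D_0(\rho)$. By Lemma 2.4(ii), there are $\eta>0$ and sets $E_k$ decreasing to a null set with $\rho(f\mathbf 1_{E_k})>\eta$. By (L1), suitable disjoint sets $B_i=E_{k_i}\setminus E_{k_{i+1}}$ satisfy $\rho(f\mathbf 1_{B_i})>\eta$.

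For $S\subset\mathbb N$, put $u_S=\sum_{i\in S}f\mathbf 1_{B_i}$ and $f_S=F[u_S]\in\mathcal D(\rho)$. Then $\rho(u_S-u_{S'})>\eta$ whenever $S\ne S'$.

Suppose that $\hat f_n$ is consistent, and let $\theta=\eta/(4\kappa^2)$. There is an $n$ for which uncountably many $S$ satisfy
$$P_{f_S}\big(\rho(\hat f_n-f_S)\le\theta\big)>2/3.$$
Since $L_1$ is separable, these include pairs $S\ne S'$ with $c=\|u_S-u_{S'}\|_1$ arbitrarily small. If $c<1/(3n)$, the two events above intersect, so $\rho(f_S-f_{S'})\le2\kappa\theta$. Hence
$$\eta<\rho(u_S-u_{S'})\le\eta/2+\kappa\rho(cf_0).$$
For small $c$ this contradicts (L3). □

**Remark 3.1** For a quasi-norm, the error in (i) tends to infinity along $n_i$. If the functions $u$ in its proof can be chosen with $|\{u\ne0\}|\le1$, the whole construction takes place in $[0,1]$. Consistency is then impossible even for the densities in $\mathcal D_0(\rho)$ supported in $[0,1]$.

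We turn to the upper bound. To cover both models, consider
$$\hat f_n=\sum_k\hat\alpha_{jk}\varphi_{jk},\qquad\hat\alpha_{jk}=\frac1n\sum_{i=1}^n2^{j/2}H_j(2^jY_i-k),\tag{5}$$
where, for some $\Lambda_j\ge1$,
$$EH_j(2^jY_1-k)=E\varphi(2^jX_1-k),\qquad\sum_kH_j(y-k)^2\le\Lambda_j^2\quad\text{(a.e.)}.\tag{6}$$
In the classical model we take $H_j=\varphi$ and $\Lambda_j=\max\{1,\Theta\}$. Then (5) is the linear wavelet estimator of [6].

**Lemma 3.2** *Let $\rho$ be an r.i. loss and $f\in\mathcal D_0(\rho)$. Assume Conditions M and S and (6). Let $j=j_n\to\infty$, and suppose that $\tau_n=2^j\Lambda_j^2/n$ satisfies $\tau_n\log n\to0$. Let $R_n\to\infty$, where $R_n=\infty$ is allowed, and put*
$$Z_n=(\hat f_n-K_jf)\mathbf 1_{\{|x|\le R_n\}}.$$
*If $E\|Z_n\|_1^m\to0$ for every $m\ge1$, then $E\rho(\hat f_n\mathbf 1_{\{|x|\le R_n\}}-f)\to0$.*

*Proof* By (L2), the bias and the stochastic term can be treated separately.

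(i) *The bias term.* For $c\in C_c$, write
$$K_jf-f=K_j(f-c)+(K_jc-c)+(c-f).$$
Lemma 2.3(i) gives $K_j(f-c)\prec\Theta^2(f-c)$. By Condition M, the first and third terms therefore have small loss, uniformly in $j$, when $\rho_1(f-c)$ is small. The loss of the second term tends to zero by Lemmas 2.3(iv) and 2.4(i). Also, $\rho(f\mathbf 1_{\{|x|>R_n\}})\le\rho(f-c)$ for large $n$. Hence $\rho((K_jf)\mathbf 1_{\{|x|\le R_n\}}-f)\to0$.

(ii) *The stochastic term.* Put $T=2^j$ and
$$\xi_k=T^{1/2}(\hat\alpha_{jk}-E\hat\alpha_{jk}),\qquad b_k=\frac T{\Lambda_j^2}\int H_j(Ty-k)^2(f*g)(y)\,dy.$$
Then $\hat f_n-K_jf=\sum_k\xi_k\varphi(T\cdot-k)$ and $\sum_kb_k\le T$.

Let $a_n=\sum_kb_k|\varphi(T\cdot-k)|$. By (6), which also gives $\|H_j\|_2\le\Lambda_j$, the linear map $f\mapsto a_n$ has norm at most $\Theta$ on both $L_1$ and $L_\infty$. Thus
$$a_n\prec\Theta f.\tag{7}$$

Each $\xi_k$ is a sum of $n$ independent centered variables bounded by $2\tau_n$, and $E\xi_k^2\le\tau_nb_k$. Fix $0<\varepsilon\le1/2$, and set $\lambda=\varepsilon/\tau_n$ and $z=\varepsilon^2/\tau_n$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
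$$E(\cosh\lambda\xi_k-1)\le e^{zb_k}-1\le zb_ke^{zb_k}.$$
For $x\ge2$ we have $\cosh x-1\ge e^x/4$. So Markov's inequality gives, for large $n$,
$$P\big(|\xi_k|>\varepsilon(b_k+1)\big)\le4zb_ke^{-z}.$$
Let $G_n$ be the event that $|\xi_k|\le\varepsilon(b_k+1)$ for all $k$. Since $T\le n$ eventually and $z/\log n\to\infty$,
$$P(G_n^c)\le4Tze^{-z}=O(n^{-m})\quad\text{for every }m.\tag{8}$$

Fix $\eta>0$. By (7), (L3) and Condition M, we have $\sup_n\rho(\varepsilon a_n)\le\eta$ for all small $\varepsilon$. On $G_n$,
$$|Z_n|\le\varepsilon a_n+\min\{|Z_n|,\varepsilon\Theta\}.$$
Lemma 2.4(i) therefore gives
$$\rho(Z_n)\mathbf 1_{G_n}\le\kappa\big(2\eta+C_\eta(\varepsilon\Theta+\|Z_n\|_1)^d\big).$$
For large $n$ we also have $\|Z_n\|_\infty\le2\Theta n$ almost surely. Hence $E\rho(Z_n)\mathbf 1_{G_n^c}\to0$, by Lemma 2.4(i), (8) and the Cauchy–Schwarz inequality. Consequently,
$$\limsup_nE\rho(Z_n)\le\kappa\big(2\eta+C_\eta(\varepsilon\Theta)^d\big).$$
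Let $\varepsilon\to0$ and then $\eta\to0$. □

**Theorem 3.2** *Consider the classical model. Let $\varphi$ satisfy Condition S, and let $j=j_n\to\infty$ with $2^j\log n/n\to0$. For every r.i. loss $\rho$, the following are equivalent:*

(a) *some estimator is consistent on $\mathcal D_0(\rho)$;*

(b) *Condition M holds;*

(c) *the linear wavelet estimator is mean consistent on $\mathcal D_0(\rho)$.*

*The equivalence remains true with $\mathcal D(\rho)$ in (a) and (c), provided the condition $\mathcal D(\rho)=\mathcal D_0(\rho)$ is added to (b).*

*Proof* In view of Theorem 3.1, it remains to prove that (b) implies (c). We apply Lemma 3.2 with $R_n=\infty$. Since $\|Z_n\|_1\le2\Theta^2$, it suffices to show that $E\|Z_n\|_1\to0$. This is the $L_1$ statement of [3, 6], and we include a short proof.

In the notation above, $\|Z_n\|_1\le\Theta T^{-1}\sum_k|\xi_k|$. For fixed $R>1$, the Cauchy–Schwarz inequality gives
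$$T^{-1}\sum_{|k|\le RT}E|\xi_k|\le\sqrt{(2R+1)\tau_n}\to0.$$
By Condition S,
$$T^{-1}\sum_{|k|>RT}E|\xi_k|\le2E\sum_{|k|>RT}|\varphi(TX_1-k)|\le2\Theta P(|X_1|>R-1)+o(1).$$
Letting $R\to\infty$ completes the proof. □

The level $2^j\sim n^{1/2}$ of [6] is admissible in Theorem 3.2. We now evaluate the criterion for two families of losses.

**Corollary 3.1** *Let $\rho=\|\cdot\|_{p,q}$, with $0<p<\infty$ and $0<q\le\infty$. In the classical model, a consistent estimator on $\mathcal D(\rho)$ exists if and only if*
$$p>1\text{ and }q<\infty,\qquad\text{or}\qquad p=1\text{ and }q\ge1.$$
*In particular, none exists for $L_p$ with $p<1$. For $p=1$ and $q<1$, none exists even for the densities in $\mathcal D(\rho)$ supported in $[0,1]$.*

*Proof* If $p<1$, take $u=L^{-1}\mathbf 1_{[0,L]}\prec\mathbf 1_{[0,1]}$. Its quasi-norm is of order $L^{1/p-1}\to\infty$, so Condition M fails.

If $p=1$ and $q<1$, take
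$$u=\frac1m\sum_{i=1}^m2^i\mathbf 1_{(2^{-i},2^{1-i}]}\ \prec\ v=2^m\mathbf 1_{[0,2^{-m}]}.$$
Here $\rho_1(v)$ is independent of $m$, while $\rho(u)\gtrsim m^{1/q-1}$. So Condition M fails, and Remark 3.1 applies.

If $p=1$ and $q\ge1$, then $\rho\lesssim\|\cdot\|_1$. Hence Condition M holds and $\mathcal D(\rho)=\mathcal D_0(\rho)$.

If $p>1$ and $u\prec v$, then
$$u^*(t)\le\frac1t\int_0^tv^*\le\sum_{i\ge1}2^{-i}v^*(2^{-i}t).$$
The $i$th term has quasi-norm $2^{-i(1-1/p)}\|v\|_{p,q}$. Summing the $\min\{1,q\}$th powers proves Condition M. For $q<\infty$, dominated convergence and Lemma 2.4(ii) give $\mathcal D(\rho)=\mathcal D_0(\rho)$. For $q=\infty$, the density $(1-1/p)x^{-1/p}\mathbf 1_{(0,1)}$ has positive distance from the bounded functions, so the two classes differ. □

**Corollary 3.2** *Let $\rho(u)=\int\Phi(|u|)$, with $\Phi$ as in (1). In the classical model, a consistent estimator on $\mathcal D(\rho)$ exists if and only if, for some $C$,*
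$$\frac{\Phi(s)}s\le C\Big(1+\frac{\Phi(t)}t\Big)\qquad(0<s\le t).\tag{9}$$

*Proof* Dominated convergence and Lemma 2.4(ii) give $\mathcal D(\rho)=\mathcal D_0(\rho)$.

Assume (9). The function $a(s)=\inf_{t\ge s}(1+\Phi(t)/t)$ is nondecreasing, so $\Psi(s)=\int_0^sa$ is convex. Moreover, $\Psi(s)\le s+\Phi(s)$ and $\Psi(2s)\ge sa(s)\ge\Phi(s)/C$. If $u\prec v$, Lemma 2.3(ii) gives
$$\rho(u)\le C\int\Psi(2|u|)\le C\int\Psi(2|v|)\lesssim\rho_1(v).$$
So Condition M holds.

If (9) fails, for each $m$ choose $s\le t$ with $\Phi(s)/s>m^2(1+\Phi(t)/t)$. Put $\mu=[m(1+\Phi(t)/t)]^{-1}$. Then
$$u=s\mathbf 1_{[0,\mu/s]}\prec v=t\mathbf 1_{[0,\mu/t]},\qquad\rho_1(v)=1/m,\qquad\rho(u)>m.$$
Hence $\Delta(\rho)=\infty$. □

**Example 3.1** Let $1\le p<\infty$, and let $\omega\ge1$ increase to infinity, however slowly. For $k\ge2$, choose disjoint intervals $[s_k/k^p,ks_k]\subset(k,\infty)$ on which $\omega\ge k^p$. Define
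$$\Phi(t)=\max\Big\{t^p,\ \sup_{k\ge2}\,(ks_k)^p\min\{1,(t/s_k)^{p+1}\}\Big\}.$$
The $k$th term exceeds $t^p$ only on the $k$th interval, and by a factor at most $k^p$. Thus (1) holds and
$$t^p\le\Phi(t)\le t^p\omega(t).$$
Since $\Phi(s_k)=\Phi(ks_k)=(ks_k)^p$, condition (9) fails along $s=s_k$, $t=ks_k$. By Remark 3.1, no estimator is consistent in this loss for all densities on $[0,1]$ with $\int\Phi(f)<\infty$.

Theorem 3.2 of [6] assumes uniform continuity and a polynomial tail bound. The next theorem shows exactly how far below $p=1$ these assumptions allow one to go.

**Theorem 3.3** *Consider the classical model. Let $0<p<1$, $\gamma>0$ and $e(x)=(1+|x|)^{-\gamma}$.*

(i) *Suppose that $p\gamma>1$, that $\varphi$ is bounded and compactly supported, and that $j$ is as in Theorem 3.2. Then the linear wavelet estimator satisfies $E\|\hat f_n-f\|_p\to0$ for every density $f\lesssim e$.*

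(ii) *If $p\gamma\le1$, no estimator is $L_p$-consistent on the uniformly continuous densities $f\in C^\infty\cap L_p$ with $f\lesssim e$.*

*Proof* (i) Put $D_n(x)=E|\hat f_n(x)-f(x)|$. The compact support of $\varphi$ gives $D_n\lesssim e\in L_p$, uniformly for $j\ge0$. Theorem 3.2 gives $\|D_n\|_1\to0$, so $\|D_n\|_p\to0$ by dominated convergence. Minkowski's integral inequality with exponent $1/p$ gives $E\|\hat f_n-f\|_p\le\|D_n\|_p$.

(ii) Let $\theta_k=1/(k+2)$. Since $\int e^p=\infty$, there are $\chi_k\in C_c^\infty(k,\infty)$ with disjoint supports such that
$$0\le\chi_k\le e,\qquad\int\chi_k^p=\theta_k^{-(1+p)/2}.$$
Take a smooth 1-periodic $w_k$ with values in $[0,1]$ and mean $\theta_k$, whose support has measure at most $2\theta_k$ in each period. By (3),
$$v_{k,m}(x)=\chi_k(x)w_k(mx)\rightharpoonup u_k=\theta_k\chi_k.$$
We have $\int u_k^p=\theta_k^{-(1-p)/2}\to\infty$. After discarding finitely many $m$ for each $k$, (3) also gives
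$$\int v_{k,m}\le\int v_{k,m}^p\le3\theta_k^{(1-p)/2}.$$
Apply Lemma 3.1 to the cone of nonnegative $C_c^\infty$ functions. The summands have disjoint supports tending to infinity. So the resulting density is smooth and satisfies $f\lesssim e$, and in particular it is uniformly continuous. □

## 4 Additive noise model

Let $\tilde g(t)=Ee^{-it\epsilon_1}$, and suppose first that $\tilde g$ has no zeros. Let $\varphi$ be a smooth Meyer scaling function, so that $|\tilde\varphi|\le\mathbf 1_{[-4\pi/3,4\pi/3]}$ and Condition S holds. Following [6], we use (5) with
$$H_j(y)=\frac1{2\pi}\int e^{ity}\frac{\tilde\varphi(t)}{\tilde g(-2^jt)}\,dt.$$
As in Devroye [2], we restrict the estimator to a growing interval. Put
$$\bar f_n=\hat f_n\mathbf 1_{[-\log n,\log n]},\qquad\Lambda_j^2=\frac1\pi\int_{|t|\le4\pi/3}|\tilde g(2^jt)|^{-2}\,dt.$$

**Theorem 4.1** *Suppose that $\tilde g$ has no zeros, $j=j_n\to\infty$ and $2^j\Lambda_j^2\log n/n\to0$. For every r.i. loss, both equivalences of Theorem 3.2 hold in the additive noise model, with $\bar f_n$ in (c). In particular, Corollaries 3.1 and 3.2 remain true.*

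*Proof* Theorem 3.1 gives necessity. For sufficiency we check the hypotheses of Lemma 3.2 with $R_n=\log n$.

Fubini's theorem gives the first part of (6). The numbers $H_j(y-k)$ are the Fourier coefficients of the $2\pi$-periodization of $e^{ity}\tilde\varphi(t)/\tilde g(-2^jt)$. At most two terms of this periodization are nonzero at any point. Parseval's identity, used as in [6], then gives the second part of (6).

By (6), $\hat f_n$ is the average of $n$ independent elements of $L_2$, each of norm at most $2^{j/2}\Lambda_j$ and with mean $K_jf$. Hence $E\|\hat f_n-K_jf\|_2^2\le\tau_n$. Changing one observation changes $\|\hat f_n-K_jf\|_2$ by at most $2\sqrt{\tau_n/n}$. The bounded differences inequality [14] gives
$$P\big(\|\hat f_n-K_jf\|_2>\sqrt{\tau_n}+x\big)\le e^{-x^2/(2\tau_n)},\qquad x>0.$$
Therefore, for every $m\ge1$,
$$E\|Z_n\|_1^m\le(2\log n)^{m/2}E\|\hat f_n-K_jf\|_2^m\lesssim(\tau_n\log n)^{m/2}\to0.\qquad\square$$

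**Remark 4.1** Every sufficiently slowly growing $j_n$ is admissible. If $|\tilde g(t)|\gtrsim(1+t^2)^{-\beta/2}$, one may take $2^j\sim n^{(1-\varepsilon)/(1+2\beta)}$ with $0<\varepsilon<1$. This is the level used for $p\ge2$ in [6, Theorem 4.1]. For $1\le p<2$, the estimator $\bar f_n$ needs neither the compact support nor the square integrability assumed in [6, Theorem 4.2].

Thus noise with nonvanishing Fourier transform does not change which r.i. losses admit a consistent estimator. This is false without rearrangement invariance. For $1<p<\infty$ and a measurable weight with $0<w<\infty$ a.e., put
$$\rho_w(u)=\Big(\int|u|^pw\Big)^{1/p},\qquad\sigma=w^{-1/(p-1)}.$$
Let $G$ be the open set of points having a neighborhood on which $\sigma$ is integrable. For $p=2$, the requirement $|\mathbb R\setminus G|=0$ is Hamza's condition from the theory of Dirichlet forms [15, Section 3.1].

**Theorem 4.2** *Let $1<p<\infty$ and $0<w<\infty$ a.e.*

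(i) *In the classical model, a mean consistent estimator on $\mathcal D(\rho_w)$ always exists.*

(ii) *If $\tilde g$ has no zeros and $|\mathbb R\setminus G|=0$, one also exists in the additive noise model.*

(iii) *If the noise has a density and $|\mathbb R\setminus G|>0$, no estimator is consistent on $\mathcal D(\rho_w)$.*

*Proof* Let $d\nu=\sigma\,dx$, so that $\rho_w(u)=\|u/\sigma\|_{L_p(\nu)}$. Consider a finite family $B$ of nonnegative functions with $\sum_{b\in B}b\le1$ and $0<\int b\,d\nu<\infty$. Define
$$Q_Bu=\sum_{b\in B}\Big(\int ub\,dx\Big)\frac{b\sigma}{\int b\,d\nu}.$$
On $U=u/\sigma$, this operator acts through the symmetric kernel $\sum_bb(x)b(y)/\int b\,d\nu$, whose $\nu$-integral in either variable is at most one. Hence $Q_B$ is a contraction for $\rho_w$.

For (i) and (ii), it suffices to find families $B_l$ with two properties:

1. $\rho_w(Q_{B_l}u-u)\to0$ on a dense set of $u$, and hence whenever $\rho_w(u)<\infty$.
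2. For each $b\in B_l$, the number $\int fb$ has an estimator whose mean absolute error tends to zero uniformly over all densities $f$.

Indeed, substituting these estimators into $Q_{B_l}f$ gives $\hat Q_{l,n}$ with $\sup_fE\rho_w(\hat Q_{l,n}-Q_{B_l}f)\le1/l$ for $n\ge n_l$, where $n_l$ is increasing. Using $\hat Q_{l,n}$ for $n_l\le n<n_{l+1}$ then gives mean consistency.

(i) Let $B_l$ consist of the indicators of the non-null sets $J\cap\{2^r\le\sigma<2^{r+1}\}$, where $r$ is an integer with $|r|\le l$ and $J\subset[-l,l]$ is a dyadic interval of length $2^{-l}$. These indicators, for all $l$, span a dense subspace of $L_p(\nu)$. Each is fixed by the above kernel for large $l$, which gives the first property. Empirical means give the second.

(ii) Let $B_l$ consist of the hat functions $(1-|2^lx-k|)_+$, $k\in\mathbb Z$, whose supports lie in $G\cap[-l,l]$. The measure $\nu$ is locally finite on $G$ and vanishes outside $G$, so $C_c(G)$ is dense in $L_p(\nu)$. For $U\in C_c(G)$, the functions $Q_{B_l}(U\sigma)/\sigma$ converge uniformly to $U$ and are eventually supported in one compact subset of $G$. This gives the first property.

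For the second, note that $\tilde b\in L_1$. Average over the observations the bounded function
$$y\mapsto\frac1{2\pi}\int_{|t|\le S}e^{ity}\frac{\tilde b(t)}{\tilde g(-t)}\,dt.$$
As an estimator of $\int fb$, this average has bias at most $\int_{|t|>S}|\tilde b|$ and variance at most $C_S/n$, uniformly in $f$. Let $S\to\infty$ slowly.

(iii) Choose $M$ and a bounded set $E\subset\mathbb R\setminus G$ of positive measure on which $1/M\le w\le M$. Put $f_0=\mathbf 1_E/|E|$ and $u_k=\mathbf 1_{E_k}/(k|E_k|)$. Since $p>1$, the set $E_k\subset E$ can be chosen of so small a positive measure that $\rho_w(u_k)\ge k$.

For each $m$, divide $E_k$ into finitely many nonempty pieces of diameter at most $1/m$. Let $x_i$ be a point of the $i$th piece, and let $\mu_i$ be the integral of $u_k$ over that piece. Since $x_i\notin G$, the set
$$A_i=(x_i-1/m,x_i+1/m)\cap\{\sigma\le L\}$$
satisfies $1\le\nu(A_i)<\infty$ for large $L$. The bounded density $d_i=\sigma\mathbf 1_{A_i}/\nu(A_i)$ then has $\rho_w(d_i)=\nu(A_i)^{1/p-1}\le1$.

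Set $v_{k,m}=\sum_i\mu_id_i$. Then $\rho_w(v_{k,m})+\|v_{k,m}\|_1\le2/k$. This function is obtained by moving the mass of $u_k$ a distance at most $2/m$, so condition (b) of Lemma 3.1 holds. Apply that lemma, with $\eta=\infty$, to the cone of all nonnegative, bounded, compactly supported functions of finite loss. □

**Remark 4.2** Case (iii) occurs for bounded weights. Take $p=2$, enumerate the rationals as $r_1,r_2,\ldots$, and let
$$w(x)=\Big(1+\sum_i2^{-i}|x-r_i|^{-1/2}\Big)^{-2}.$$
Then $0<w\le1$ a.e. and $G$ is empty. In this Hilbert norm, consistent estimation of all densities of finite norm is possible from direct observations, and impossible under every noise that has a density.
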